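# A MINIMAX THEOREM FOR $k$-QUASICONCAVE FUNCTIONS AND THE REDUCTION OF FUNCTIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Gonzaga, Polak and Trahan [1], following Polak and Mayne [2], studied the problem

$$\min\{f^o(z)\mid g^j(z)\le 0,\ j=1,\dots,p;\ f^j(z)\le 0,\ j=1,\dots,m\},\qquad f^j(z)\triangleq\max_{\omega\in\Omega}\phi^j(z,\omega), \tag{1}$$

in which $z\in\mathbb R^n$ and $\Omega$ is a compact interval. Both papers assume that the points at which a functional constraint is $\varepsilon$-active form finitely many intervals. Both compute search directions from a few representatives of these intervals: the midpoints in [2], and the left local maximizers in [1].

This suggests a question. *If there are never more than $k$ intervals, can the functional constraint be replaced by $k$ ordinary constraints, however large $n$ is?* This is immediate when the exactly active set is finite, as [1] and [2] assume. When that set contains a flat, both kinds of representatives can fail, and it is not clear that any $k$ points will do.

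Three groups of results bear on the question.

- Helly's theorem reduces a convex program with a Slater point to $n$ of its constraints, and a convex minimax problem to $n+1$ [3,4,5]. The corresponding recent bound in robust optimization [6] also grows with the dimension.
- Sion's theorem [7] answers the question for convex problems when $k=1$. Its topological relatives, such as [8,9], likewise give conditions under which a single point suffices.
- On an interval, the derivative tests of Glicksberg and Karlin [10,11] give $k$ points when $\partial^{2k}\phi/\partial\omega^{2k}\le0$. The theory of Tchebycheff systems [12] does so for certain linear families. These results use much more than a count of intervals.

In this paper we show that the count is enough. The main result, Theorem 1, states that

$$\inf_{z\in Z}\ \max_{\omega\in\Omega}\phi(z,\omega)=\max_{x_1,\dots,x_k\in\Omega}\ \inf_{z\in Z}\ \max_{1\le i\le k}\phi(z,x_i) \tag{2}$$

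whenever $Z$ is convex, $\Omega$ is compact and convex, $\phi$ is quasiconvex and lower semicontinuous in $z$, and every superlevel set of $\phi(z,\cdot)$ is closed and is a union of at most $k$ convex sets. Both $Z$ and $\Omega$ may have any dimension, and the number $k$ cannot be lowered. The case $k=1$ is Sion's theorem. For polynomials of degree at most $2k-1$, (2) yields the Gauss quadrature rule. To our knowledge, (2) is new for every $k\ge2$, even when $\Omega$ is an interval.

We draw three consequences for (1), assuming that the $j$th functional constraint has at most $k_j$ intervals.

- For smooth problems, convex or not, the optimality functions of [1] at $\varepsilon=0$ and the multiplier rule need only $k_j$ points from that constraint.
- A convex problem with a Slater point and a finite value has a subproblem of that size with the same value.
- For such convex problems, if the ordinary constraints define a compact set and the $\phi^j$ are uniformly Lipschitz in $\omega$, then a conceptual mesh bisection algorithm gives lower bounds which converge linearly. The ratio depends only on $\sum_j k_j$.

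## II. Definitions and Assumptions

We say that a subset $V$ of a real vector space has *at most $k$ pieces* if, among any $k+1$ of its points, some two are joined by a segment contained in $V$. This is the property $P_{k+1}$ of Valentine [13] and of Kay and Guay [14]. Every union of $k$ convex sets has it. On the real line it means exactly that $V$ is a union of at most $k$ intervals.

A real function $u$ on a convex set will be called *$k$-quasiconcave* if each set $\{\omega\mid u(\omega)\ge c\}$ has at most $k$ pieces. Throughout, $k\ge1$. For $k=1$ we recover quasiconcavity.

For example, a function $u$ of class $C^{2k}$ on an interval, with $u^{(2k)}\le0$, is $k$-quasiconcave. Otherwise there would be a level $c$ and points $t_0<\dots<t_{2k}$ with $u(t_i)\ge c$ for even $i$ and $u(t_i)<c$ for odd $i$. The divided difference of $u$ at these points would then be positive, whereas it equals $u^{(2k)}(\xi)/(2k)!$ for some $\xi$. It follows that a quotient of polynomials of degree at most $2k-1$, with positive denominator, is also $k$-quasiconcave.

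In problem (1) we allow $\Omega$ to be any nonempty compact convex subset of $\mathbb R^d$. We use the notation of [1]: $\underline m\triangleq\{1,\dots,m\}$, $\underline p\triangleq\{1,\dots,p\}$, and

$$\psi_o(z)\triangleq\max\{0;\ g^j(z),\ j\in\underline p;\ f^j(z),\ j\in\underline m\},\qquad \Omega^j_\varepsilon(z)\triangleq\{\omega\in\Omega\mid\phi^j(z,\omega)\ge\psi_o(z)-\varepsilon\}. \tag{3}$$

We write $G\triangleq\{z\mid g^j(z)\le0,\ j\in\underline p\}$, and denote the infimum in (1) by $v^*$. Each result on (1) will specify which of the following hypotheses it needs.

**Assumption 1.** The functions $f^o$ and $g^j$ are of class $C^1$, and $\phi^j$ and $\nabla_z\phi^j$ are jointly continuous.

**Assumption 2.** There are positive integers $k_1,\dots,k_m$ such that $\Omega^j_\varepsilon(z)$ has at most $k_j$ pieces for all $z\in\mathbb R^n$, $\varepsilon>0$ and $j\in\underline m$.

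**Assumption 3.** The functions $f^o$, $g^j$ and $\phi^j(\cdot,\omega)$ are convex, the $\phi^j$ are jointly continuous, and $v^*$ is finite. There exist $\bar z\in G$ and $s>0$ with $f^j(\bar z)\le-s$ for all $j\in\underline m$.

Assumption 2 implies that each $\phi^j(z,\cdot)$ is $k_j$-quasiconcave. The only nonempty superlevel set which it does not mention is $\Omega^j_0(z)$. Given $k_j+1$ points of that set, one pair of them must serve for a sequence of values $\varepsilon\downarrow0$, and hence for $\varepsilon=0$.

We say that Assumption 2 holds *near* $\hat z$ if its condition is satisfied for all $z$ in a neighborhood of $\hat z$ and all $\varepsilon$ in some interval $(0,\varepsilon_0]$.

We shall use two classical results. Let $\Delta$ be the unit simplex with coordinates $\lambda_0,\dots,\lambda_k$.

*The KKM theorem* [15]. Let $F_0,\dots,F_k$ be closed subsets of $\Delta$ such that every $\lambda\in\Delta$ lies in some $F_l$ with $\lambda_l>0$. Then the $F_l$ have a common point.

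The same is true of relatively open sets $U_l$. To see this, put $d_l(\lambda)=\min\{1,\operatorname{dist}(\lambda,\Delta\setminus U_l)\}$ and apply the theorem to the closed sets $\{\lambda\mid\lambda_ld_l(\lambda)=\max_i\lambda_id_i(\lambda)\}\subset U_l$.

*The convex alternative* [16]. If finitely many real convex functions on a nonempty convex set are nowhere all negative, then some convex combination of them is nonnegative on that set.

## III. A Reduction Model

In this section $Z$ and $\Omega$ are nonempty convex subsets of Hausdorff topological vector spaces, $\Omega$ is compact, and $\phi:Z\times\Omega\to\mathbb R$. We define

$$v\triangleq\inf_{z\in Z}\sup_{\omega\in\Omega}\phi(z,\omega),\qquad v_k\triangleq\sup_{x\in\Omega^k}\ \inf_{z\in Z}\ \max_{1\le i\le k}\phi(z,x_i). \tag{4}$$

Clearly $v_k\le v$.

**Theorem 1.** Suppose that

1) for each $\omega\in\Omega$, $\phi(\cdot,\omega)$ is lower semicontinuous and quasiconvex;

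2) for each $z\in Z$, $\phi(z,\cdot)$ is upper semicontinuous and $k$-quasiconcave.

Then $v_k=v$, and the supremum defining $v_k$ is attained.

The pieces of a superlevel set may split, merge and vanish as $z$ moves, so one cannot apply Sion's theorem to each piece separately. We shall instead select the points one at a time.

Suppose for the moment that $\Omega\subset\mathbb R^d$ and that 1) and 2) hold. Let $c$ be a number such that the compact sets

$$V(z)\triangleq\{\omega\in\Omega\mid\phi(z,\omega)\ge c\},\qquad z\in Z, \tag{5}$$

are all nonempty. We say that $W\subset\Omega$ *blocks* $Y\subset Z$ if $W$ meets $V(z)$ for every $z\in Y$. By compactness, the intersection of a chain of compact convex sets which block $Y$ again blocks $Y$. Hence, by Zorn's lemma, every compact convex set which blocks $Y$ contains a minimal such set.

**Reduction Model**

*Step 0:* Set $Z_0=Z$, $P_{-1}=\Omega$, $i=0$.

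*Step 1:* If $Z_i$ is empty, stop.

*Step 2:* Choose a minimal compact convex set $P_i\subset P_{i-1}$ which blocks $Z_i$, and an extreme point $x_i$ of $P_i$.

*Step 3:* Set $Z_{i+1}=\{z\in Z_i\mid\phi(z,x_i)<c\}$, set $i=i+1$, and go to Step 1.

Step 2 can always be carried out, because $P_{i-1}$ blocks the nonempty set $Z_i$. If the model stops at index $i$, then $\{x_0,\dots,x_{i-1}\}$ blocks $Z$. The following lemma is the heart of the matter. It is proved in Appendix A.

**Lemma 1.** Under the hypotheses just stated, the model stops with $i\le k$, whatever choices are made in Step 2.

*Proof of Theorem 1:* We may assume that $v>-\infty$. For $z\in Z$ and $c<v$, the set

$$E(z,c)\triangleq\{x\in\Omega^k\mid\max_i\phi(z,x_i)\ge c\}$$

is closed in the compact space $\Omega^k$. A point common to all these sets proves the theorem. It is therefore enough to show that $E(z_1,c)\cap\dots\cap E(z_r,c)\neq\emptyset$ for any $z_1,\dots,z_r\in Z$ and $c<v$.

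The compact set $Z'\triangleq\operatorname{co}\{z_1,\dots,z_r\}$ is covered by the open sets $\{z\mid\phi(z,\omega)>c\}$, $\omega\in\Omega$. Choose a finite subcover, and let $\Omega'$ be the convex hull of the corresponding points $\omega$. Then $\Omega'$ is a finite dimensional polytope which blocks $Z'$, and 1) and 2) hold on $Z'\times\Omega'$. By Lemma 1, some set of at most $k$ points blocks $Z'$. Repeating points if necessary, we obtain the required element of $\Omega^k$. □

**Corollary 1.** Let $\Omega\subset\mathbb R^d$ be compact and convex, let $\nu$ be a Borel probability measure on $\Omega$, and let $\mathcal C$ be a nonempty convex set of continuous $k$-quasiconcave functions on $\Omega$. Then there exist $x_1,\dots,x_k\in\Omega$ and weights $\lambda_i\ge0$ with sum $1$ such that

$$\int u\,d\nu\le\sum_{i=1}^k\lambda_iu(x_i)\qquad\forall u\in\mathcal C. \tag{6}$$

*Proof:* Take $Z=\mathcal C$ with the uniform norm, and $\phi(u,\omega)=u(\omega)-\int u\,d\nu$. Then $v\ge0$. Theorem 1 gives points $x_i$ for which the affine functions $\phi(\cdot,x_i)$ are nowhere all negative on $\mathcal C$. The convex alternative gives the weights. □

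For $k=1$ and the continuous concave functions, (6) is Jensen's inequality. For the functions on an interval with $u^{(2k)}\le0$, (6) is an equality on polynomials of degree at most $2k-1$. It is then the Gauss rule together with the sign of its remainder.

Convexity of the pieces is essential in Theorem 1. Example 2 in Appendix B shows that, already for $\Omega\subset\mathbb R^2$, connected superlevel sets give no bound on the number of points.

On an interval the theorem has a quantitative form, which permits any number of shallow ripples. For a continuous function $u$ on an interval, let

$$r_k(u)\triangleq\max_{t_0\le t_1\le\dots\le t_{2k}}\Big[\min_{i\text{ even}}u(t_i)-\max_{i\text{ odd}}u(t_i)\Big]. \tag{7}$$

This is the greatest height by which $k+1$ peaks all rise above $k$ valleys separating them. It is nonnegative, and it vanishes exactly when $u$ is $k$-quasiconcave. The next proof uses the simplex of cut points, a device applied to piercing problems by Tardos [17] and Kaiser [18].

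**Theorem 2.** Let $\Omega=[a,b]$ with $a<b$, and let $\phi$ be jointly continuous and quasiconvex in $z$. If $r_k(\phi(z,\cdot))\le\delta<\infty$ for all $z\in Z$, then $v\le v_k+\delta$.

*Proof:* Suppose that $v_k<c<v$. Let $T\triangleq\{x\in\Omega^k\mid x_1\le\dots\le x_k\}$, and put $x_0=a$ and $x_{k+1}=b$. The coordinates $\lambda_l=(x_{l+1}-x_l)/(b-a)$ identify $T$ with $\Delta$.

For each $x\in T$, some $z$ satisfies $\phi(z,x_i)<c$ for $i=1,\dots,k$, and the same $z$ serves in a neighborhood of $x$. A finite partition of unity and quasiconvexity give a continuous map $\zeta:T\to Z$ with

$$\phi(\zeta(x),x_i)<c,\qquad i=1,\dots,k,\quad x\in T. \tag{8}$$

For $l=0,\dots,k$, let $F_l$ be the set of $x\in T$ for which the maximum of $\phi(\zeta(x),\cdot)$ on $[x_l,x_{l+1}]$ is at least $v$. These sets are closed and cover $T$. If $\lambda_l=0$, then $[x_l,x_{l+1}]$ is one of the points $x_1,\dots,x_k$, so $x\notin F_l$ by (8).

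The KKM theorem now gives an $x$ in every $F_l$. In (7), take its coordinates as the odd points and maximizers on the $k+1$ subintervals as the even points. This gives $\delta>v-c$. We finish by letting $c\downarrow v_k$. □

Example 3 shows that equality can hold, with $\delta>0$, for every $k$.

## IV. The Reduced Problems

We now return to (1). For a list $X=(X^1,\dots,X^m)$ of compact, possibly empty, subsets of $\Omega$, and a constant $\gamma\ge1$, define

$$
\begin{aligned}
D(z,h;X)\triangleq\max\{&\langle\nabla f^o(z),h\rangle-\gamma\psi_o(z);\ \ \langle\nabla g^j(z),h\rangle\text{ for }g^j(z)=\psi_o(z);\\
&\langle\nabla_z\phi^j(z,\omega),h\rangle\text{ for }\omega\in X^j,\ j\in\underline m\},
\end{aligned}\tag{9}
$$

$$\theta^1(z;X)\triangleq\min_{\|h\|_\infty\le1}D(z,h;X),\qquad\theta^2(z;X)\triangleq\min_{h\in\mathbb R^n}\{\tfrac12\|h\|^2+D(z,h;X)\}. \tag{10}$$

When $X^j=\Omega^j_0(z)$ for all $j$, these are the optimality functions $\theta^1_0(z)$ and $\theta^2_0(z)$ of [1].

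We need two more lemmas, whose proofs are in Appendix A. The first extends Theorem 1 to several constraints. The second shows that the bound on the number of pieces survives linearization on the active set.

**Lemma 2.** Let $Y\subset\mathbb R^n$ be convex. For $j\in\underline m$, let $\chi^j:Y\times\Omega\to\mathbb R$ satisfy 1) and 2) of Theorem 1 with $k=k_j$. Suppose that the system

$$y\in Y,\qquad\chi^j(y,\omega)<0\quad\forall\omega\in X^j,\ j\in\underline m, \tag{11}$$

has no solution when every $X^j=\Omega$. Then it has no solution for some sets $X^j\subset\Omega$ with $|X^j|\le k_j$.

**Lemma 3.** Suppose that Assumption 1 holds and that Assumption 2 holds near $\hat z$. Then, for all $j\in\underline m$, $h\in\mathbb R^n$ and $c\in\mathbb R$, the compact set

$$W^j(h,c)\triangleq\{\omega\in\Omega^j_0(\hat z)\mid\langle\nabla_z\phi^j(\hat z,\omega),h\rangle\ge c\} \tag{12}$$

has at most $k_j$ pieces.

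**Theorem 3.** Suppose that Assumption 1 holds and that Assumption 2 holds near $\hat z$.

(a) For each $\pi\in\{1,2\}$ there are sets $X^j\subset\Omega^j_0(\hat z)$ with $|X^j|\le k_j$ and $\theta^\pi(\hat z;X)=\theta_0^\pi(\hat z)$. For $\pi=2$, the two programs also have the same minimizer $h$.

(b) If $\hat z$ is a local minimizer of (1), then, for the sets obtained with $\pi=2$,

$$0\in\operatorname{co}\{\nabla f^o(\hat z);\ \ \nabla g^j(\hat z)\text{ for }g^j(\hat z)=0;\ \ \nabla_z\phi^j(\hat z,x)\text{ for }x\in X^j,\ j\in\underline m\}. \tag{13}$$

*Proof:* (a) Write $\theta=\theta_0^\pi(\hat z)$. For $\pi=1$ let $H=\{h\mid\|h\|_\infty\le1\}$ and $q=0$. For $\pi=2$ let $H=\mathbb R^n$ and $q(h)=\frac12\|h\|^2$. Define the convex set

$$Y\triangleq\{h\in H\mid q(h)+D(\hat z,h;(\emptyset,\dots,\emptyset))<\theta\}$$

and the functions

$$\chi^j(h,\omega)\triangleq\begin{cases}\max\{-1,\ q(h)+\langle\nabla_z\phi^j(\hat z,\omega),h\rangle-\theta\},&\omega\in\Omega^j_0(\hat z),\\-1,&\text{otherwise.}\end{cases}$$

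Each $\chi^j$ is convex and continuous in $h$. Each superlevel set of $\chi^j(h,\cdot)$ is either $\Omega$ or of the form (12). It is therefore closed and, by Lemma 3, has at most $k_j$ pieces.

By the definition of $\theta$, (11) has no solution when every $X^j=\Omega$. Take the sets given by Lemma 2, and discard from $X^j$ the points outside $\Omega^j_0(\hat z)$, which impose no condition. Then $q(h)+D(\hat z,h;X)\ge\theta$ for all $h\in H$.

Removing points cannot increase $D$. Hence equality holds at every minimizer of the original program. For $\pi=2$, the minimizer of the reduced program is unique by strict convexity.

(b) Here $\psi_o(\hat z)=0$. Also $\theta_0^2(\hat z)=0$, since otherwise Danskin's formula [19] for the directional derivatives of the $f^j$ would give a feasible descent direction. By (a) and positive homogeneity, $D(\hat z,h;X)\ge0$ for all $h$. Separation now gives (13). □

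For convex problems the reduction is global.

**Theorem 4.** Suppose that Assumptions 2 and 3 hold, and let $\Lambda\triangleq(f^o(\bar z)-v^*)/s$. Then there are sets $X^j\subset\Omega$ with $|X^j|\le k_j$, and multipliers $\mu^{j,x}\ge0$ with sum at most $\Lambda$, such that

$$f^o(z)+\sum_{j\in\underline m}\sum_{x\in X^j}\mu^{j,x}\phi^j(z,x)\ge v^*\qquad\forall z\in G. \tag{14}$$

In particular, the value of (1) is unchanged when, for every $j$, the $j$th functional constraint is imposed only on $X^j$.

*Proof:* Apply Lemma 2 with $Y=\{z\in G\mid f^o(z)<v^*\}$ and $\chi^j=\phi^j$. For the resulting sets, the functions $f^o-v^*$ and $\phi^j(\cdot,x)$, $x\in X^j$, are nowhere all negative on $G$. By the convex alternative, there are $\mu^o\ge0$ and $\mu^{j,x}\ge0$, not all zero, with

$$\mu^o(f^o(z)-v^*)+\sum_{j,x}\mu^{j,x}\phi^j(z,x)\ge0\qquad\forall z\in G.$$

At $z=\bar z$ this gives $s\sum_{j,x}\mu^{j,x}\le\mu^o(f^o(\bar z)-v^*)$. Hence $\mu^o>0$, and we divide by $\mu^o$. □

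Example 1 shows that the number of points in Theorems 3 and 4 is best possible.

## V. A Conceptual Algorithm

Theorem 4 does not say where its points are, but their existence controls the speed of mesh refinement. Let $\Omega=[a,b]$ with $a<b$, and let $G$ be compact. A *cell* of a mesh is the closed interval between two consecutive mesh points.

**Algorithm I**

*Step 0:* Set $i=0$ and $T_0^j=\{a,b\}$, $j\in\underline m$.

*Step 1:* Compute a solution $z_i$ of $\min\{f^o(z)\mid z\in G;\ \phi^j(z,\omega)\le0,\ \omega\in T^j_i,\ j\in\underline m\}$.

*Step 2:* If $z_i$ is feasible for (1), stop.

*Step 3:* For each $j$, form $T^j_{i+1}$ by adding to $T^j_i$ the midpoint of every cell on which $\phi^j(z_i,\cdot)$ takes a positive value. Set $i=i+1$ and go to Step 1.

The cells selected in Step 3 are those containing a left local maximizer, in the sense of [1], at which the constraint is violated. The algorithm is conceptual, since Steps 1 to 3 are assumed to be exact.

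Flinth, de Gournay and Weiss [20] analyze a closely related rule for total variation minimization over a cube of any dimension. They prove eventual linear convergence when the active set consists of finitely many nondegenerate maximizers. The bound below is restricted to intervals and needs Assumption 2, but it holds from the first iteration and allows degenerate maximizers and flats. Its counting argument, that every iterate with too low a cost violates one of a few fixed constraints, is due to Clarkson [21].

Let $K\triangleq k_1+\dots+k_m$, and let

$$\eta(t)\triangleq\sup\big\{\phi^j(z,\omega)-\max\{\phi^j(z,\alpha),\phi^j(z,\beta)\}\big\}, \tag{15}$$

where the supremum is over $j\in\underline m$, $z\in G$, and $\alpha\le\omega\le\beta$ in $\Omega$ with $\beta-\alpha\le t$. If the $\phi^j$ are $L$-Lipschitz in $\omega$ for $z\in G$, then $\eta(t)\le Lt/2$. If their second derivatives in $\omega$ are bounded in absolute value by $M$, then $\eta(t)\le Mt^2/8$.

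**Theorem 5.** Suppose that Assumptions 2 and 3 hold, that $\Omega=[a,b]$, and that $G$ is compact. For every iterate $z_i$ of Algorithm I, the meshes $T_i^j$ contain at most $2m+Ki$ points in total, and

$$0\le v^*-f^o(z_i)\le\Lambda\,\eta\big((b-a)2^{-\lfloor i/K\rfloor}\big). \tag{16}$$

If, in addition, $f^o$ is strongly convex with modulus $\sigma$ and $z^*$ solves (1), then $\frac\sigma2\|z_i-z^*\|^2$ obeys the same upper bound.

*Proof:* Suppose that $\phi^j(z_i,\cdot)$ is positive at points of $k_j+1$ different cells. Any two of these points are separated by a mesh point, where the function is nonpositive. This contradicts $k_j$-quasiconcavity. Thus Step 3 adds at most $K$ points in all.

The meshes are nested, so the costs $f^o(z_i)$ are nondecreasing and at most $v^*$. Suppose that $e\triangleq v^*-f^o(z_i)>0$, and take the sets $X^j$ of Theorem 4. By (14), $\Lambda>0$, and for each $r=0,\dots,i$ there is a pair $(j,x)$ with $x\in X^j$ and

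$$\phi^j(z_r,x)\ge e/\Lambda. \tag{17}$$

There are at most $K$ pairs. Hence one of them satisfies (17) for at least $\lfloor i/K\rfloor+1$ values of $r$. At each of these iterations, $x$ is interior to a cell of $T^j_r$, and that cell is bisected. At the last of them, the cell therefore has length at most $(b-a)2^{-\lfloor i/K\rfloor}$. Since $\phi^j(z_r,\cdot)\le0$ at its endpoints, (15) and (17) give (16).

Finally, $z^*$ is feasible for the convex program solved by $z_i$. Strong convexity then gives $\frac\sigma2\|z_i-z^*\|^2\le f^o(z^*)-f^o(z_i)$. □

For Lipschitz data, a lower bound within $\varepsilon$ of $v^*$ is thus obtained with $O(K\log(1/\varepsilon))$ iterations and $O(K^2\log(1/\varepsilon))$ mesh points. The other data enter only through the product $\Lambda L(b-a)$ inside the logarithm.

## VI. Conclusions

The number of $\varepsilon$-active intervals, which appears in [1] and [2] only as a finiteness hypothesis, bounds the number of ordinary constraints that a functional constraint is worth. This holds to first order for smooth problems and globally for convex problems with a Slater point and a finite value. No assumption on the size of the active set is needed. The bound improves on Helly's whenever $K<n$.

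The underlying fact is Theorem 1, which contains both Sion's theorem and the existence of Gauss quadrature. Its proof is not constructive. We have not determined whether the dependence on $K$ in (16) is optimal.

## References

1. C. Gonzaga, E. Polak and R. Trahan, "An Improved Algorithm for Optimization Problems with Functional Inequality Constraints," Memo No. UCB/ERL M78/56, University of California, Berkeley.
2. E. Polak and D. Q. Mayne, "An Algorithm for Optimization Problems with Functional Inequality Constraints," IEEE Trans. Auto. Contr., vol. AC-21, 1976, pp. 184-193.
3. H. F. Bohnenblust, S. Karlin and L. S. Shapley, "Games with Continuous, Convex Payoff," RAND Paper P-66, 1949.
4. A. Ben-Tal, A. Ben-Israel and E. Rosinger, "A Helly-Type Theorem and Semi-Infinite Programming," in Constructive Approaches to Mathematical Models, Academic Press, 1979, pp. 127-135.
5. J. M. Borwein, "Direct Theorems in Semi-Infinite Convex Programming," Math. Programming, vol. 21, 1981, pp. 301-318.
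6. J. Kurtz, "Bounding the Optimal Number of Policies for Robust K-Adaptability," arXiv:2409.12630.
7. M. Sion, "On General Minimax Theorems," Pacific J. Math., vol. 8, 1958, pp. 171-176.
8. G. H. Greco and C. D. Horvath, "A Topological Minimax Theorem," J. Optim. Theory Appl., vol. 113, 2002, pp. 513-536.
9. B. Ricceri, "On a Minimax Theorem: an Improvement, a New Proof and an Overview of its Applications," Minimax Theory Appl., vol. 2, 2017, pp. 99-152.
10. I. Glicksberg, "A Derivative Test for Finite Solutions of Games," Proc. Amer. Math. Soc., vol. 4, 1953, pp. 895-897.
11. S. Karlin, "Mathematical Methods and Theory in Games, Programming, and Economics," vol. II, Addison-Wesley, 1959.
12. S. Karlin and W. J. Studden, "Tchebycheff Systems," Interscience, 1966.
13. F. A. Valentine, "A Three Point Convexity Property," Pacific J. Math., vol. 7, 1957, pp. 1227-1235.
14. D. C. Kay and M. D. Guay, "Convexity and a Certain Property $P_m$," Israel J. Math., vol. 8, 1970, pp. 39-52.
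15. B. Knaster, C. Kuratowski and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe," Fund. Math., vol. 14, 1929, pp. 132-137.
16. K. Fan, I. Glicksberg and A. J. Hoffman, "Systems of Inequalities Involving Convex Functions," Proc. Amer. Math. Soc., vol. 8, 1957, pp. 617-622.
17. G. Tardos, "Transversals of 2-Intervals, a Topological Approach," Combinatorica, vol. 15, 1995, pp. 123-134.
18. T. Kaiser, "Transversals of $d$-Intervals," Discrete Comput. Geom., vol. 18, 1997, pp. 195-203.
19. J. Danskin, "The Theory of Max-Min," Springer-Verlag, 1967.
20. A. Flinth, F. de Gournay and P. Weiss, "Grid is Good: Adaptive Refinement Algorithms for Off-the-Grid Total Variation Minimization," arXiv:2301.07555.
21. K. L. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," J. ACM, vol. 42, 1995, pp. 488-499.

## Appendix A. Proofs for §§III and IV

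We prepare for Lemma 1 with two propositions. In both, we suppose that the Reduction Model reaches a nonempty set $Z_k$. It has then produced

$$Z_0\supset\dots\supset Z_k,\qquad P_0\supset\dots\supset P_k,\qquad x_0,\dots,x_k.$$

Step 3 of the model gives

$$x_i\notin V(z)\qquad\text{for }z\in Z_l,\ i<l, \tag{A1}$$

and quasiconvexity gives

$$V(z)\subset\bigcup_{l\in I}V(z_l)\qquad\text{whenever }z\in\operatorname{co}\{z_l\mid l\in I\}. \tag{A2}$$

**Proposition 1.** There exist points $z_l\in Z_l$, $l=0,\dots,k$, and a compact set $\Gamma\subset\Omega$ such that, with $N_l\triangleq V(z_l)\cap P_l$,

(a) $\Gamma$ is disjoint from every $V(z_l)$;

(b) for $i<l$, every segment from a point of $N_i$ to a point of $N_l$ meets $\Gamma$.

*Proof:* Let $B$ be any closed ball of positive radius centered at $x_i$. The set $\operatorname{co}(P_i\setminus\operatorname{int}B)$ is a compact convex subset of $P_i$, possibly empty. It does not contain $x_i$, because $x_i$ is an extreme point of $P_i$. By the minimality of $P_i$, it does not block $Z_i$. Consequently,

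$$\text{there is a }z\in Z_i\text{ with }V(z)\cap P_i\subset\operatorname{int}B. \tag{A3}$$

Choose any $z_k\in Z_k$. For $i=k-1,\dots,0$, in that order, we choose a closed ball $B_i$ centered at $x_i$, with boundary $\Sigma_i$, and a point $z_i\in Z_i$, such that

(i) $B_i$ is disjoint from $V(z_l)$ for $i<l\le k$, and from $\Sigma_l$ for $i<l<k$;

(ii) $\Sigma_i$ contains none of $x_0,\dots,x_{i-1}$;

(iii) $V(z_i)\cap P_i\subset\operatorname{int}B_i$.

These choices are possible for the following reasons. The finitely many compact sets in (i) do not contain $x_i$, by (A1) and by (ii) for the indices already treated. Thus (i) holds for all sufficiently small radii. Condition (ii) excludes only finitely many radii. Once $B_i$ is fixed, (A3) supplies $z_i$.

Now let

$$\Gamma\triangleq\bigcup_{i<k}(\Sigma_i\cap P_i).$$

(a) Let $w\in\Sigma_i\cap P_i$. For $l>i$ we have $w\notin V(z_l)$ by (i), and for $l=i$ we have it by (iii). Suppose that $l<i$ and $w\in V(z_l)$. Since $w\in P_i\subset P_l$, condition (iii) gives $w\in B_l$. This is impossible, because $B_l$ is disjoint from $\Sigma_i$ by (i).

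(b) The segment starts in $\operatorname{int}B_i$ by (iii), and ends outside $B_i$ by (i). It lies in $P_i$, since $P_i$ is convex and contains $P_l$. Hence it meets $\Sigma_i\cap P_i$. □

**Proposition 2.** Let $I\subset\{0,\dots,k\}$ be nonempty, and let $z\in\operatorname{co}\{z_l\mid l\in I\}$. Then $V(z)$ meets $N_l$ for some $l\in I$.

*Proof:* Let $r$ be the largest index in $\{0,\dots,k\}$ with $z\in Z_r$.

*Case 1.* $r=k$. Since $P_k$ blocks $Z_k$, there is a $w\in V(z)\cap P_k$. By (A2), $w\in V(z_l)$ for some $l\in I$. As $P_k\subset P_l$, we have $w\in N_l$.

*Case 2.* $r<k$. Since $z\in Z_r\setminus Z_{r+1}$, we have $x_r\in V(z)$. By (A2), $x_r\in V(z_l)$ for some $l\in I$, and (A1) forces $l\le r$. Hence $x_r\in P_r\subset P_l$, and so $x_r\in N_l$. □

*Proof of Lemma 1:* Suppose that the model does not stop with $i\le k$, so that Propositions 1 and 2 apply. For $\lambda\in\Delta$, write $z(\lambda)=\sum_l\lambda_lz_l$.

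By Proposition 1(a), each upper semicontinuous function $\phi(z_l,\cdot)$ is less than $c$ on the compact set $\Gamma$. Hence there is a $c'<c$ such that all of them are less than $c'$ on $\Gamma$. By quasiconvexity,

$$\phi(z(\lambda),w)<c'\qquad\forall w\in\Gamma,\ \forall\lambda\in\Delta. \tag{A4}$$

Define

$$U_l\triangleq\{\lambda\in\Delta\mid\phi(z(\lambda),\omega)>c'\text{ for some }\omega\in N_l\},\qquad l=0,\dots,k.$$

These sets are relatively open, by lower semicontinuity in $z$. Proposition 2, with $I=\{l\mid\lambda_l>0\}$, shows that every $\lambda$ lies in some $U_l$ with $\lambda_l>0$. By the open form of the KKM theorem, some $\lambda$ lies in all the $U_l$.

For this $\lambda$, the set $\{\omega\mid\phi(z(\lambda),\omega)\ge c'\}$ contains points $\omega_l\in N_l$, $l=0,\dots,k$. By Proposition 1(b) and (A4), it contains none of the segments $[\omega_i,\omega_l]$, $i<l$. This contradicts the $k$-quasiconcavity of $\phi(z(\lambda),\cdot)$. □

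*Proof of Lemma 2:* We replace the sets $X^j=\Omega$ one at a time, keeping (11) unsolvable. When the turn of index $j$ comes, let $Y'$ be the set of $y\in Y$ which satisfy the current inequalities for all the other indices. This set is convex.

If $Y'$ is empty, any single point will serve as $X^j$. Otherwise, $\max_{\omega\in\Omega}\chi^j(y,\omega)\ge0$ for all $y\in Y'$. Theorem 1 then gives a set $X^j$ of at most $k_j$ points with $\max_{x\in X^j}\chi^j(y,x)\ge0$ for all $y\in Y'$. In either case (11) remains unsolvable. □

*Proof of Lemma 3:* We drop the index $j$. Let $\omega_0,\dots,\omega_k\in W(h,c)$. For $t>0$, put

$$z_t=\hat z+th,\qquad c_t=\min_l\phi(z_t,\omega_l)-t^2,\qquad\varepsilon_t=\psi_o(z_t)-c_t.$$

Since $\phi(\hat z,\omega_l)=\psi_o(\hat z)$ for every $l$, we have $\varepsilon_t\ge t^2>0$ and, as $t\downarrow0$,

$$\varepsilon_t\to0,\qquad c_t\ge\psi_o(\hat z)+ct-o(t). \tag{A5}$$

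All the $\omega_l$ lie in $\Omega_{\varepsilon_t}(z_t)=\{\omega\mid\phi(z_t,\omega)\ge c_t\}$, which has at most $k$ pieces for small $t$. Hence there are a fixed pair $i<l$ and a sequence $t\downarrow0$ along which

$$\phi(z_t,\omega)\ge c_t\qquad\forall\omega\in[\omega_i,\omega_l]. \tag{A6}$$

Fix $\omega$ in this segment. Passing to the limit in (A6) gives $\phi(\hat z,\omega)\ge\psi_o(\hat z)$. Thus equality holds, and $\omega\in\Omega_0(\hat z)$. Subtracting this equality from (A6), dividing by $t$ and using (A5), we obtain $\langle\nabla_z\phi(\hat z,\omega),h\rangle\ge c$. The whole segment therefore lies in $W(h,c)$. □

## Appendix B. Examples

**Example 1.** *Fewer than $k$ points do not suffice.* Let $\Omega=[-1,1]$, $n=2k$, $m=1$, $p=0$, and

$$\phi(z,\omega)=\sum_{i=1}^{2k}z^i\omega^{i-1},\qquad f^o(z)=\tfrac12\|z\|^2-\int_{-1}^1\phi(z,\omega)\,d\omega, \tag{B1}$$

where $z^i$ is the $i$th component of $z$. Assumptions 1, 2 and 3 hold with $k_1=k$. The solution is $\hat z=0$, and all of $\Omega$ is active there.

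Suppose that a finite set $X$ can replace $\Omega$ in Theorem 3 at $\hat z$, or in Theorem 4. Then $\hat z$ is a Kuhn-Tucker point of the reduced problem. This means that there are $\mu^x\ge0$ such that

$$\int_{-1}^1u(\omega)\,d\omega=\sum_{x\in X}\mu^xu(x) \tag{B2}$$

for every polynomial $u$ of degree at most $2k-1$.

Let $w(\omega)=\prod_{x\in X}(\omega-x)$. If $|X|<k$, then $u=w^2$ violates (B2). If $|X|=k$, then (B2) makes $w$ orthogonal to all polynomials of lower degree. Thus the only admissible set of $k$ points consists of the zeros of the $k$th Legendre polynomial.

At $\hat z$ there is a single active interval. Its midpoint is $0$, and its only left local maximizer is $-1$. For $k\ge2$, neither point certifies optimality. The example also shows that Theorem 3 needs Assumption 2 near $\hat z$, and not merely at $\hat z$.

**Example 2.** *Connected superlevel sets do not suffice in the plane.* Take $N\ge3$ lines $L_1,\dots,L_N$, no two parallel and no three concurrent. Let $\Omega$ be a closed disc containing all their crossings, and let

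$$Z=\Big\{z\in\mathbb R^N\ \Big|\ \sum_lz^l=0\Big\},\qquad\phi(z,\omega)=\max_l\{z^l-\operatorname{dist}(\omega,L_l)\}. \tag{B3}$$

The function $\phi$ is continuous and convex in $z$, and $v=0$. Each nonempty superlevel set is a union of convex sets, each of which contains one of the chords $L_l\cap\Omega$. Any two chords meet, so the superlevel set is connected.

A nonempty set $X$ of fewer than $N/2$ points lies at some distance $\rho>0$ from one of the lines, say $L_l$. Put $z^l=\rho/2$, and give every other component the value $-\rho/(2N-2)$. Then $\phi(z,x)<0$ for all $x\in X$. Hence (2) fails whenever $k<N/2$, and $N$ is arbitrary.

**Example 3.** *Theorem 2 is sharp.* Let $u_0,\dots,u_k$ be tent functions of height $1$ with disjoint supports in an interval $\Omega$. Let $Z=\Delta$ and $\phi(\lambda,\omega)=\sum_l\lambda_lu_l(\omega)$. Then $v=1/(k+1)$. Any $k$ points miss one of the supports, so $v_k=0$.

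A superlevel set of $\phi(\lambda,\cdot)$ has more than $k$ intervals only at levels in $(0,\min_l\lambda_l]$. Hence $r_k(\phi(\lambda,\cdot))\le\min_l\lambda_l\le1/(k+1)$. Theorem 2 therefore holds with equality for $\delta=1/(k+1)$.
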